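# The Price of Hidden Segmentation: Optimality of Iterated Exhaustive Pattern Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive pattern learning (EPL) estimates a grammar by counting all overlapping fragments of the training data. The estimate is biased. We determine how much of this bias an efficient learner can remove. The data may follow any distribution on trees of bounded size, and the benchmark is any tree substitution grammar whose fragments have mean size at most $L$. Weighted by Shen's segmentation prior, EPL loses between $2\log L$ and $2\log L+1$ nats per fragment in the worst case. Repeating the exhaustive count a constant number of times lowers the loss to $\log L+\varepsilon$, in polynomial time and with no identifiability condition. This is optimal. If Module-LWE is subexponentially hard, no polynomial-time learner of any kind reaches $\log L-\varepsilon$. For statistical query learners, the same lower bound holds unconditionally.

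## 1 Introduction

Phrase-based translation and data-oriented parsing (DOP) assemble their outputs from building blocks that are not marked in the training data. The usual response is to count every candidate block wherever it occurs (Bod, 1992; Koehn et al., 2003). Johnson (2002) showed that the original estimator of this kind, DOP1, is biased and inconsistent. Yet DeNero et al. (2006) found that exhaustive counts outperform a generative model trained by EM.

Shen (2011) named this family of methods exhaustive pattern learning. He showed that its weights approximate an average of maximum likelihood grammars over random segmentations of the data. That result identifies what EPL computes. It leaves open how well the resulting grammar predicts, and whether another tractable method could predict better.

Other work does not answer these questions either. Bonnema et al. (1999) corrected the preference of DOP1 for large trees. Zollmann and Sima'an (2005) gave a consistent estimator, but consistency alone is also achieved by memorizing whole trees, which can take exponentially many samples. Bayesian samplers (Cohn et al., 2009) come without polynomial-time guarantees. The guarantees for spectral methods (Cohen et al., 2014) depend on singular values of the true model. The closest work is that of Sharan et al. (2018) on sequences. They bound the loss of Markov predictors by the mutual information between past and future, and they prove hardness using planted constraint satisfaction problems. Their sample size is exponential in the window length, and their results do not cover trees.

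In this article, we find the best excess log-loss attainable in polynomial time against tree substitution grammars, and we show that exhaustive counting attains it. For mean fragment size at most an integer $L\ge2$ and polynomial sample size, the results are as follows, up to an arbitrarily small $\varepsilon$.

| Learner | Worst-case excess loss per fragment |
|---|---|
| DOP1 | unbounded |
| EPL with a segmentation prior | between $2\log L$ and $2\log L+1$ |
| Iterated EPL | at most $\log L$ |
| Any polynomial-time learner | at least $\log L$, under Assumption 1 |
| Unlimited computation | $0$ |

The bias of EPL therefore has two parts. One comes from the fixed prior on segmentations, and iteration removes it. The other comes from counting at every node, whether or not a building block starts there. This second part is the one usually criticized, and in the worst case no efficient learner avoids its cost.

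Section 2 sets up the problem. Section 3 gives the algorithm and the theorems. Section 4 discusses their scope, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Formalizing Learning with Hidden Segmentation

### 2.1 Trees, Fragments and Grammars

Fix a list $\mathcal R$ of $R$ context-free rules and a start symbol $S$. All trees are built from these rules. A **node** is a position labelled by a nonterminal, and $|T|$ is the number of nodes of $T$. Logarithms are natural.

A **fragment** $f$ is a partial tree containing at least one rule. Its unexpanded nonterminals are its **sites**, and $|f|$ is the number of rule applications in it. It **occurs at** a node $v$ if it matches the top of the subtree rooted at $v$. A **segmentation** of $T$ is a set of cut nodes that includes the root. It splits $T$ into fragments, one for each cut node.

A **grammar** $G$ gives nonnegative weights to fragments, with total weight at most 1 for each root label. The weight of a segmentation is the product of its fragment weights, and $P_G(T)$ is the sum over all segmentations of $T$. We write $P_G(v)$ for the value of the subtree at $v$. A **model** is a nonnegative function on trees with root $S$ whose sum is at most 1. By induction on height, $P_G$ sums to at most 1 over the trees with any given root label, so it is a model.

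Shen's monotonic translation is the case of rules $S\to(x,y)\,S$ and $S\to(x,y)$, where $x$ is a source word and $y$ is a target word. Fragments are then phrase pairs.

### 2.2 The Price of a Learner

Let $P$ be any distribution on trees with root $S$ and at most $B$ nodes. The loss of a model $Q$ is
$$\ell(Q)=\mathbb E_{T\sim P}[-\log Q(T)].$$
We abbreviate $\ell(P_G)$ to $\ell(G)$.

Let $\theta$ be a competing grammar with finite loss and at most $M$ fragments of positive weight. Draw $T$ from $P$, and then draw a segmentation of $T$ with probability proportional to its $\theta$-weight. In this experiment, let

- $\kappa_f$ be the expected number of uses of the fragment $f$,
- $\kappa_A$ be the expected number of cut nodes labelled $A$,
- $\nu_A$ be the expected number of all nodes labelled $A$.

Put $K=\sum_A\kappa_A\ge1$ and $N=\sum_A\nu_A$. The **mean fragment size** of $\theta$ is $N/K$.

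Fix an integer $L\ge2$. A learner receives $\mathcal R$, $M$, $B$ and independent unsegmented trees from $P$. It always returns a model $Q$, which need not be a grammar. The learner has **price** $c$ if
$$\mathbb E\,\ell(Q)\le \ell(\theta)+cK$$
for every $P$ and every competitor $\theta$ with $N/K\le L$. It is **efficient** if training and the evaluation of $Q(T)$ take time polynomial in $M$, $B$ and the length of $\mathcal R$.

In the **realizable** case, the guarantee is required only when $P=P_\theta$. The excess loss is then the Kullback–Leibler divergence from $P$ to $Q$.

### 2.3 Exhaustive Pattern Learning for Trees

Shen's prior cuts each non-root node independently with probability $1-q$, where $0<q<1$. It gives a fragment the weight
$$G_0(f)=q^{|f|-1}(1-q)^{\#\text{sites of }f}.$$
This is not a grammar, but the definition of $P_{G_0}$ still applies, and $P_{G_0}(T)=1$ for every tree.

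Suppose the training set has $n_A$ nodes labelled $A$, and $f$ occurs in it $\#(f)$ times. Let $\beta(f)=1/R$ if $f$ is a single rule, and $\beta(f)=0$ otherwise. The **EPL grammar** is
$$G_1(f)=\frac{G_0(f)\,\#(f)+\beta(f)}{n_A+1},\qquad A=\text{root label of }f.\tag{1}$$
Apart from the smoothing term and the normalization by root label, this is Shen's ensemble weighting, with size counted in nodes. For $q=1/2$, it is a smoothed form of the estimator of Bonnema et al. (1999).

In (1), each node distributes one unit of count among the fragments that occur at it. For example, take the pair (ANN RAN OFF, ann fled away) with $q=1/2$. The first node gives $1/2$ to the phrase pair for ANN, $1/4$ to that for ANN RAN, and $1/4$ to the whole sentence. The second gives $1/2$ each to RAN and RAN OFF. The third gives 1 to OFF.

## 3 Optimality of Exhaustive Pattern Learning

### 3.1 An Iterated Ensemble

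If $f$ occurs at $v$ and $P_G(v)>0$, define
$$\rho_G(f,v)=\frac{\prod_{u}P_G(u)}{P_G(v)},$$
where $u$ ranges over the nodes at the sites of this occurrence. Otherwise, put $\rho_G(f,v)=0$. Then $G(f)\rho_G(f,v)$ is the posterior probability that the subtree at $v$ begins with $f$, given that $v$ is cut.

Every segmentation of $T$ with $P_G(v)>0$ at its cut nodes satisfies
$$\prod_{(f,v)\text{ used}}\rho_G(f,v)=\frac1{P_G(T)},\tag{2}$$
because each cut node other than the root appears once in a numerator and once in a denominator.

Split the data into $k$ folds $D_1,\dots,D_k$ of $n$ trees each. Let $n_{j,A}$ count the nodes labelled $A$ in $D_j$. For $f$ with root label $A$, **iterated EPL** sets
$$g_j(f)=\frac{\sum_{v\in D_j}\rho_{G_{j-1}}(f,v)}{n_{j,A}+1},\qquad
G_j(f)=G_{j-1}(f)\,g_j(f)+\frac{\beta(f)}{n_{j,A}+1}.\tag{3}$$
It returns the ensemble $Q_k=\frac1k\sum_{j=1}^kP_{G_j}$.

The first round is (1). In each round, every node again distributes one unit of count, so each $G_j$ with $j\ge1$ is a grammar. Ordinary EM would multiply that unit by the posterior probability that the node is cut. We omit this factor, and the count stays exhaustive.

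For fixed mixture components, (3) without smoothing is the classical iteration for mixture weights (Cover, 1984; Csiszár and Tusnády, 1984). Our potential argument follows Arimoto (1972) and Orseau et al. (2017). Here the components change with the grammar and the log-likelihood is not concave. Identity (2) is what gives a global guarantee nonetheless.

### 3.2 Theorem of Optimality

One of our lower bounds uses the Module-LWE problem (Brakerski et al., 2012; Langlois and Stehlé, 2015). Let $d$ be a power of two, let $W$ be a modulus, and put $\mathcal O=(\mathbb Z/W)[X]/(X^d+1)$. Draw a uniform secret $s\in\mathcal O^d$. A Module-LWE sample is $(a,\langle a,s\rangle+e)$, with a fresh uniform $a\in\mathcal O^d$ and a fresh error $e$. The lattice dimension is $d^2$.

**Assumption 1.** *There are an integer $c_0$ and error distributions $\chi_d$, supported on polynomials with integer coefficients in $[-d^{c_0},d^{c_0}]$, with the following property. For any moduli with $\log W=O(\log^3d)$, no classical algorithm using time and samples $2^{O(d\log d)}$ distinguishes Module-LWE samples from uniform ones with advantage at least $1/2$ for all large $d$.*

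The other lower bound concerns **statistical query** learners (Kearns, 1998). Such a learner submits functions $\phi$ from trees to $[-1,1]$. It receives $\mathbb E_P\phi$ up to an adversarial error bounded by a tolerance. Its computation is unrestricted.

**Theorem 1.** *Fix an integer $L\ge2$ and $\varepsilon>0$.*

*(a) Iterated EPL is an efficient learner of price $\log L+\varepsilon$, with $q=1-1/L$, $k=\lceil2(1+\log L)/\varepsilon\rceil$ and $n=\tilde O(k^2B^4M/\varepsilon^2)$.*

*(b) Under Assumption 1, no efficient learner has price $\log L-\varepsilon$. In the realizable case, none has price $\log(L-1)-\varepsilon$.*

*(c) No learner making polynomially many statistical queries of inverse-polynomial tolerance has price $\log L-\varepsilon$, even in the realizable case.*

Here $\tilde O$ hides logarithmic factors, including the dependence on $R$. The next theorem shows that a single round misses the optimum by a factor of about two.

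**Theorem 2.** *Fix an integer $L\ge2$ and $\varepsilon>0$. With $q=1-1/L$ and $n=\tilde O(B^4M/\varepsilon^2)$, the EPL grammar (1) has price $2\log L+1+\varepsilon$. It does not have price $2\log L-\varepsilon$ for any $q$ and any polynomial sample size $n\ge M^2$, even in the realizable case.*

We prove the upper bounds first. Define
$$\Delta=\sum_A\kappa_A\log\frac{\nu_A}{\kappa_A},\qquad
C_q=(N-K)\log\frac1q+(K-1)\log\frac1{1-q},\qquad
\lambda=\log\big(R(nB+1)\big).$$
The term $\Delta$ is the cost of counting at all nodes, and $C_q$ is the cost of the prior.

**Lemma 3.** *For every $P$, every competitor $\theta$ and every $n\ge\max(M,2)$,*
$$\mathbb E\,\ell(Q_k)\le\frac1k\sum_{j=1}^k\mathbb E\,\ell(G_j)\le\ell(\theta)+\Delta+\frac{C_q}k+(k+3)\lambda B^2\sqrt{M/n}.$$

The grammars $G_j$ may contain exponentially many fragments, but these need not be listed.

**Lemma 4.** *For fixed $k$ and fixed rational $q$, the value $Q_k(T)$ can be computed exactly in polynomial time from $T$ and the training data.*

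These lemmas are proved in Appendices A and B. By the log-sum inequality, $\Delta\le K\log(N/K)\le K\log L$. For $q=1-1/L$,
$$C_q\le K(L-1)\log\frac{L}{L-1}+K\log L\le K(1+\log L).$$
Since $K\ge1$, Theorem 1(a) follows. Taking $k=1$ gives the upper bound in Theorem 2.

For the lower bounds in Theorem 1, we use the position of a cut to send a hidden symbol from one fragment to the next. Given finite alphabets $\Sigma_1,\dots,\Sigma_r$, take the rules
$$S\to A_{1,1}\cdots A_{r,1},\qquad A_{i,h}\to A_{i,h+1}\quad(h<L),\qquad A_{i,L}\to x\quad(x\in\Sigma_i).$$
Every tree has $1+rL$ nodes and is identified with its word vector $x\in\prod_i\Sigma_i$. Let $U$ be the uniform distribution on these trees.

Choose surjections $\sigma_i:\Sigma_i\to\{1,\dots,L\}$ and a distribution $\mu$ on $\{1,\dots,L\}^r$. The **comb grammar** $\theta$ has two kinds of fragments:

- For each vector $h$, there is a top fragment with sites $A_{1,h_1},\dots,A_{r,h_r}$ and weight $\mu(h)$.
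- For each $i$ and each $x\in\Sigma_i$, there is a path from $A_{i,\sigma_i(x)}$ down to $x$, with weight $1/|\sigma_i^{-1}(\sigma_i(x))|$.

This grammar has $|\operatorname{supp}\mu|+\sum_i|\Sigma_i|$ fragments. It satisfies $K=r+1$, $N/K\le L$, and
$$\frac{P_\theta(x)}{U(x)}=\mu\big(\sigma_1(x_1),\dots,\sigma_r(x_r)\big)\prod_{i=1}^r\frac{|\Sigma_i|}{|\sigma_i^{-1}(\sigma_i(x_i))|}.\tag{4}$$

If the classes of the $\sigma_i$ are balanced and $\mu$ has little entropy, then $\theta$ beats $U$ by almost $r\log L$. The next lemma says that a learner can beat $U$ by much only if it can tell the data from $U$.

**Lemma 5.** *Suppose $P\le e^\Gamma U$ pointwise. For a model $Q$ and $u\ge0$, let $\mathcal E=\{x:Q(x)>e^uU(x)\}$. Then $U(\mathcal E)\le e^{-u}$ and*
$$\ell(U)-\ell(Q)\le u+1+\Gamma\,P(\mathcal E).$$

**Proof.** The first claim holds because $Q$ has total mass at most 1. Outside $\mathcal E$, we have $\log(Q/U)\le u$. At points of $\mathcal E$ with $P>0$, we have $\log(Q/U)\le\log(Q/P)+\Gamma\le Q/P+\Gamma$. Take the expectation under $P$. ∎

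Appendices C and D construct data that look uniform to efficient learners and to statistical query learners, respectively. This proves Theorem 1(b) and (c). Appendix E proves the lower bound in Theorem 2.

### 3.3 A Corollary on Conditional Probabilities

Parsers and translators predict a tree from an input $x(T)$, such as its yield or its source sentence.

**Corollary 6.** *Let $P=P_\theta$, and let $x$ be any function of the tree. With the parameters of Theorem 1(a),*
$$\mathbb E\Big[\log\frac{P(T\mid x(T))}{Q_k(T\mid x(T))}\Big]\le K(\log L+\varepsilon).$$

**Proof.** By the chain rule, the left side is the expected joint divergence minus the expected divergence between the marginals of $x$. The latter is nonnegative because $Q_k$ has mass at most 1. ∎

## 4 Discussion

### 4.1 On Assumption 1 and the Scope of the Bounds

The standard choice for $\chi_d$ has independent rounded Gaussian coefficients, say of standard deviation $d^2$. Truncating them at $d^3$ changes each sample by $e^{-\Omega(d^2)}$ in total variation. Assumption 1 therefore holds if Gaussian Module-LWE with these parameters needs time $2^{(d^2)^{1/2+\delta}}$ for some $\delta>0$. Vardi (2026) uses the same kind of exponent for plain LWE to prove hardness of learning decision trees. Only Theorem 1(b) depends on the assumption.

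The hard instances have large vocabularies and one wide rule. Binarizing that rule adds less than one node per branch, so Theorem 1(b) and (c) hold for binary trees with $L-1$ in place of $L$, when $L\ge3$.

The exponent of the running time in Lemma 4 grows with $k$. When the EPL table is small enough to list, as in monotonic translation, each round is one pass over the fragment occurrences.

### 4.2 On Unlimited Computation

The price $\log L$ is purely computational. Replace each weight of $\theta$ by $\lceil n\theta(f)\rceil/(n+M)$. The result is a grammar whose loss is larger by at most $BM/n$. Only fragments that fit in a tree of $B$ nodes matter, and there are at most $(R+1)^B$ of these. So the rounded grammars form a class $\mathcal G$ of size at most $((R+1)^B(n+1))^M$.

The uniform Bayesian mixture over $\mathcal G$ has cumulative regret at most $\log|\mathcal G|$ on $n$ trees. By convexity, the average of its $n$ successive predictions has expected excess loss at most $\log|\mathcal G|/n$ over each member of $\mathcal G$ (Yang and Barron, 1999). Thus polynomially many samples suffice for any positive price.

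### 4.3 On DOP1

Shen left the justification of DOP1 open. No guarantee like Theorem 2 holds for it, because of the size bias noted by Bonnema et al. (1999).

Let $S\to a$ have probability $1-1/r$. Let $S\to Y\cdots Y$, with $r$ copies of $Y$, have probability $1/r$, and let $Y\to b$ have probability 1. Then $N=K=2$ and $\ell(\theta)\le\log2$.

DOP1 normalizes raw fragment counts by root label, and one wide tree contributes $2^r$ fragments rooted at $S$. Once such a tree is seen, the weight of $S\to a$ is at most $n2^{-r}$. If none is seen, the loss is infinite. So the excess loss is $\Omega(r)$ for every polynomial sample size.

In the same example $\Delta=0$, and Lemma 3 lets iterated EPL make the excess loss arbitrarily small. This holds against every context-free competitor, since all of its nodes are cut.

## 5 Conclusion

Under Assumption 1, hidden segmentation costs an efficient learner exactly $\log L$ nats per building block in the worst case. One exhaustive count with a segmentation prior pays about twice this amount. A constant number of exhaustive counts comes arbitrarily close to it.

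Two questions remain. One is whether the running time can be made polynomial in $1/\varepsilon$ for general trees. The other is whether the realizable bound $\log(L-1)$ in Theorem 1(b) can be raised to $\log L$, as it can for statistical queries.

## Appendix A. Proof for Lemma 3

The first inequality is the convexity of $-\log$. For the second, we use the log-sum inequality
$$\sum_i a_i\log\frac{b_i}{a_i}\le\Big(\sum_ia_i\Big)\log\frac{\sum_ib_i}{\sum_ia_i}.$$
Terms with a zero coefficient are zero. Sums over $f$ range over the support of $\theta$.

**One round.** For a node $v$ of $T$, let $\gamma(f,v)$ be the probability that the random $\theta$-segmentation of $T$ uses $f$ at $v$. Given that $v$ is cut, this probability is $\theta(f)\rho_\theta(f,v)$. Hence $\gamma(f,v)\le\theta(f)\rho_\theta(f,v)$.

Apply (2) to both $G=G_{j-1}$ and $\theta$, take logarithms, and average over the $\theta$-segmentation:
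$$\log\frac{P_\theta(T)}{P_G(T)}=\sum_{f,v}\gamma(f,v)\log\frac{\rho_G(f,v)}{\rho_\theta(f,v)}
\le\sum_{f,v}\gamma(f,v)\log\frac{\theta(f)\rho_G(f,v)}{\gamma(f,v)}.$$

Let $m_{j,f}=\sum_{v\in D_j}\gamma(f,v)$, and let $m_{j,A}$ be its sum over the fragments with root label $A$. Write $A(f)$ for the root label of $f$. Sum over $T\in D_j$. Apply the log-sum inequality first over $v$, and then over the fragments with a common root label:
$$\begin{aligned}
\sum_{T\in D_j}\log\frac{P_\theta(T)}{P_{G_{j-1}}(T)}
&\le\sum_fm_{j,f}\log\frac{\theta(f)\,(n_{j,A(f)}+1)\,g_j(f)}{m_{j,f}}\\
&\le\sum_Am_{j,A}\log\frac{n_{j,A}+1}{m_{j,A}}+\sum_fm_{j,f}\log g_j(f).
\end{aligned}\tag{5}$$

At most $M$ labels have $m_{j,A}>0$, and $m_{j,A}\le n_{j,A}$. Removing the "$+1$" therefore changes the sum over $A$ by at most $M$. The function $x\log(y/x)$ is jointly concave, so
$$\mathbb E\sum_Am_{j,A}\log\frac{n_{j,A}+1}{m_{j,A}}\le n\Delta+M.\tag{6}$$

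**Sampling errors.** For $j\ge1$, every rule has $G_j$-weight at least $e^{-\lambda}$. So $e^{-\lambda|T|}\le P_{G_j}(T)\le1$ for every tree, and this also holds for $j=0$. If $f$ occurs at $v$, then
$$e^{-\lambda(B-1)}\le\rho_{G_j}(f,v)\le e^{\lambda B}.$$
Since $n_{j,A}+1\le e^\lambda$, we get $|\log g_j(f)|\le\lambda B$ whenever $m_{j,f}>0$.

Put $\delta_j=\sum_f|m_{j,f}/n-\kappa_f|$ and $\eta=B\sqrt{M/n}$. The number $m_{j,f}$ is a sum of $n$ independent copies of $X_f=\sum_{v\in T}\gamma(f,v)$. We have $\mathbb EX_f=\kappa_f$ and $\sum_fX_f\le B$. By Cauchy–Schwarz,
$$\mathbb E\,\delta_j\le\sum_f\sqrt{\mathbb EX_f^2/n}\le\eta.$$

Let $F$ be the set of fragments with $m_{j,f}>0$ in every fold, and let $\omega=\sum_{f\notin F}\kappa_f$. Then $\omega\le\sum_j\delta_j$, so $\mathbb E\,\omega\le k\eta$.

Set $z_j(f)=\log g_j(f)$ for $f\in F$, and $z_j(f)=\lambda B$ otherwise. For every outcome of the sample,
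$$\frac1n\sum_fm_{j,f}\log g_j(f)\le\frac1n\sum_fm_{j,f}z_j(f)\le\sum_f\kappa_fz_j(f)+\lambda B\delta_j.$$
The fold $D_j$ is independent of $G_{j-1}$. Dividing (5) by $n$ and using (6) therefore gives
$$\mathbb E\,\ell(G_{j-1})-\ell(\theta)\le\Delta+\frac Mn+\lambda B\eta+\mathbb E\sum_f\kappa_fz_j(f),\tag{7}$$
where $\ell(G_0)=0$.

**Summing the rounds.** By (3), $\prod_jg_j(f)\le G_k(f)/G_0(f)$. Also $G_0\le1$ and $-\sum_f\kappa_f\log G_0(f)=C_q$. Hence
$$\sum_{j=1}^k\sum_f\kappa_fz_j(f)\le\sum_{f\in F}\kappa_f\log G_k(f)+C_q+k\lambda B\omega.\tag{8}$$

Now draw a fresh tree $T$ with its $\theta$-segmentation, and break each fragment outside $F$ into single rules. Each broken fragment contributes a factor of at least $e^{-\lambda B}$ to the $G_k$-weight of the new segmentation. That weight is at most $P_{G_k}(T)$. Taking logarithms and averaging over the fresh draw gives
$$\sum_{f\in F}\kappa_f\log G_k(f)\le-\ell(G_k)+\lambda B\omega.\tag{9}$$

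Sum (7) over $j=1,\dots,k$, substitute (8) and (9), and divide by $k$:
$$\frac1k\sum_{j=1}^k\mathbb E\,\ell(G_j)-\ell(\theta)\le\Delta+\frac{C_q}k+\frac Mn+(k+2)\lambda B\eta.$$
Finally, $n\ge\max(M,2)$ gives $\lambda\ge1$ and $M/n\le\lambda B\eta$. ∎

## Appendix B. Proof for Lemma 4

We extend the all-fragments recursions of Goodman (1996) and Collins and Duffy (2001) to tuples of trees. Unrolling (3) gives
$$G_j(f)=G_0(f)\prod_{i=1}^jg_i(f)+e_j(f),\qquad e_0=0,\quad e_j(f)=e_{j-1}(f)g_j(f)+\frac{\beta(f)}{n_{j,A}+1}.$$
The correction $e_j$ vanishes except on single rules.

Suppose that $P_{G_{i-1}}(v)$ is known for all $v\in D_i$ and all $i\le j$. Then $e_j$ can be computed directly. To evaluate $P_{G_j}$ on a tree $T$, consider tuples $\mathbf v=(v_0,\dots,v_j)$ with $v_0\in T$ and $v_i\in D_i$. Put
$$\pi(\mathbf v)=P_{G_j}(v_0)\prod_{i=1}^jP_{G_{i-1}}(v_i).$$

If $f$ occurs at all of $v_0,\dots,v_j$, then each of its sites determines another tuple. Let $Z(\mathbf v)$ be the sum, over all such $f$, of $G_0(f)$ times the product of $\pi$ over the site tuples.

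We have $Z(\mathbf v)=0$ unless all the nodes carry the same rule. If they do, each nonterminal child position $c$ is either a site or expanded, so
$$Z(\mathbf v)=\prod_c\big[(1-q)\,\pi(\mathbf vc)+q\,Z(\mathbf vc)\big],$$
where $\mathbf vc$ is the tuple of children in position $c$. If $v_0$ has label $A$ and rule $f_0$, then
$$P_{G_j}(v_0)=e_j(f_0)\prod_cP_{G_j}(v_0c)+\sum_{v_1,\dots,v_j}\frac{Z(\mathbf v)}{\prod_{i=1}^j(n_{i,A}+1)P_{G_{i-1}}(v_i)}.$$

The right side uses $P_{G_j}$ only strictly below $v_0$. A bottom-up pass over at most $|T|(nB)^j$ tuples therefore evaluates $T$. Applying it to the trees of $D_{j+1}$ supplies the values needed for the next round.

Every number in round $j$ is a polynomial of degree $O(j(B+|T|))$, with integer coefficients of polynomial length, in polynomially many known rationals. These are $q$, $1/R$, the numbers $1/(n_{i,A}+1)$, and the values from earlier rounds with their reciprocals. For fixed $k$, all bit lengths remain polynomial. ∎

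## Appendix C. Proof for Theorem 1(b)

**The modulus.** Linnik's theorem states that the least prime congruent to 1 modulo $m$ is at most $Cm^C$, for an absolute constant $C$ (Linnik, 1944). Apply it to $m=2d(L-1)j$ for each prime $j\le d$. Each resulting prime $p$ is $d^{O(1)}$. It arises from only $O(\log d)$ values of $j$, since $j$ divides $p-1$. So we obtain $\Omega(d/\log^2d)$ distinct primes.

Let $W$ be the product of the smallest $w=\lceil\log^2d\rceil$ of them, and put $r=dw$. Then $\log W=O(\log^3d)$ and $d\log d=o(r)$.

Modulo each chosen prime, $X^d+1$ splits into distinct linear factors. The usual Chinese remainder representation (Lyubashevsky et al., 2010) gives an efficiently computable isomorphism
$$\mathcal O\cong\prod_{i=1}^r\mathbb F_{p_i},$$
in which each prime appears $d$ times.

Put $\Sigma_i=\mathbb F_{p_i}^d\times\mathbb F_{p_i}$. A sample $(a,b)$ becomes the tree with words $x_i=(a_i,b_i)$. Uniform samples give $U$. For a fixed secret $s$, Module-LWE samples give a distribution $P$ under which
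$$b_i-\langle a_i,s_i\rangle=e_i\quad\text{for all }i.$$
The vector $(e_1,\dots,e_r)$ takes at most $E=(2d^{c_0}+1)^d=e^{o(r)}$ values. Since $a$ is uniform, $P\le e^\Gamma U$ with $\Gamma=\sum_i\log p_i=O(r\log d)$.

**A good grammar.** Split $\mathbb F_{p_i}$ into $L$ nonempty parts of size at most $\lceil p_i/L\rceil$. Let $\sigma_i(a_i,b_i)$ be the index of the part containing $b_i-\langle a_i,s_i\rangle$. Let $\mu$ be uniform on the at most $E$ index vectors that can arise under $P$. Since $p_i>2d$, equation (4) gives
$$\ell(U)-\ell(\theta)\ge\sum_i\log\frac{L}{1+L/p_i}-\log E=r\log L-o(r).\tag{10}$$

The comb grammar has at most $M=E+\sum_i|\Sigma_i|=2^{O(d\log d)}$ fragments. This bound and the rule list do not depend on $s$. An efficient learner runs on these inputs in time $2^{O(d\log d)}$.

**The distinguisher.** Suppose an efficient learner has price $\log L-\varepsilon$. Since $K=r+1$, equation (10) gives
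$$\ell(U)-\mathbb E\,\ell(Q)\ge\varepsilon r-o(r).$$
Lemma 5 with $e^u=2^d$ then gives $\mathbb E\,P(\mathcal E)=\Omega(1/\log d)$, uniformly in $s$.

Train the learner, draw one fresh tree $x$, and test whether $Q(x)>2^dU(x)$. Repeat this $d$ times independently, and accept if any test succeeds. On Module-LWE samples, we accept with probability $1-o(1)$. On uniform samples, we accept with probability at most $d2^{-d}$, by the first claim of Lemma 5. The total time is $2^{O(d\log d)}$, which contradicts Assumption 1.

**The realizable case.** Let $H_i$ be the subgroup of index $L-1$ in $\mathbb F_{p_i}^*$. Before using a sample, multiply each word $(a_i,b_i)$ by an independent uniform $t_i\in H_i$. This preserves $U$.

On a Module-LWE sample, the word becomes $(a_i',\langle a_i',s_i\rangle+t_ie_i)$, where $a_i'=t_ia_i$ is uniform and independent of $t_i$. The group $H_i$ has exactly $L$ orbits on $\mathbb F_{p_i}$, namely its $L-1$ cosets and $\{0\}$. Redefine $\sigma_i(a_i,b_i)$ to be the orbit of $b_i-\langle a_i,s_i\rangle$.

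Given $e$, the new words are independent, and the $i$-th is uniform on the class of $\sigma_i$ given by the orbit of $e_i$. The new data distribution is therefore exactly $P_\theta$ for a comb grammar, with $\mu$ the law of the orbit vector of $e$. The entropy of $\mu$ is at most $\log E$.

Each class contains a fraction between $1/p_i$ and $1/(L-1)$ of $\Sigma_i$. By (4), we still have $P\le e^\Gamma U$, and
$$\ell(U)-\ell(\theta)\ge r\log(L-1)-o(r).$$
The same distinguisher now rules out price $\log(L-1)-\varepsilon$. ∎

## Appendix D. Proof for Theorem 1(c)

The instances are planted constraint satisfaction problems in the sense of Feldman et al. (2015). As in Sharan et al. (2018), the constraint comes from a code.

We may assume $\varepsilon<\log L$. The alphabets will have size $VL$, with $r$ fixed and $V\to\infty$. So there is an integer $\alpha$, depending only on the learner, such that for large $V$ it makes at most $V^\alpha$ queries of tolerance at least $V^{-\alpha}$. Put $t=3\alpha$.

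**The grammars.** We need a distribution $\mu$ on $(\mathbb Z/L)^r$ of small entropy under which any $t$ coordinates are jointly uniform. Write $L$ as a product of primes $p$, with multiplicity, and identify $\mathbb Z/L$ as a set with the product of the fields $\mathbb F_p$.

For each factor, take an extension field with between $r$ and $pr$ elements. Evaluate a uniformly random polynomial of degree less than $t$ at $r$ distinct points, and apply a fixed nonzero linear map to $\mathbb F_p$. Do this independently for the factors. Any $t$ coordinates are then jointly uniform, and the entropy is $H(\mu)=O(\log r)$.

Fix $r>t$ so large that
$$r\log L-H(\mu)-\log r-1-2\log L\ge(r+1)(\log L-\varepsilon/2).\tag{11}$$

Let $\Sigma_i=\{1,\dots,V\}\times\mathbb Z/L$. Draw independent uniform functions $s_i:\{1,\dots,V\}\to\mathbb Z/L$, and put $\sigma_i(a_i,b_i)=b_i-s_i(a_i)$. Let $\theta$ be the resulting comb grammar and $P_s$ its distribution. Under $P_s$, the vector $a$ is uniform and $b=s(a)+h$ with $h\sim\mu$, where $s(a)=(s_i(a_i))_i$. By (4),
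$$P_s\le L^rU,\qquad\ell(U)-\ell(\theta)=r\log L-H(\mu).\tag{12}$$

**One query.** For a query $\phi$, define
$$\psi_a(y)=\mathbb E_{h\sim\mu}\,\phi(a,y+h)-\mathbb E_{b\text{ uniform}}\,\phi(a,b).$$
Then $|\psi_a|\le2$ and $\mathbb E_{P_s}\phi-\mathbb E_U\phi=\mathbb E_a\psi_a(s(a))$.

Suppose $a$ and $a'$ agree exactly on a set $J$ with $|J|\le t$. Given $s(a')$, the coordinates of $s(a)$ outside $J$ are independent and uniform. The coordinates of $h$ in $J$ are jointly uniform as well. Thus $s(a)+h$ is uniform, and
$$\mathbb E_s\big[\psi_a(s(a))\,\psi_{a'}(s(a'))\big]=0.$$
Independent uniform vectors $a,a'$ agree in more than $t$ places with probability at most $2^rV^{-t-1}$. Therefore
$$\mathbb E_s\big(\mathbb E_{P_s}\phi-\mathbb E_U\phi\big)^2\le2^{r+2}V^{-t-1}.$$

**All queries.** Let the oracle answer $\mathbb E_U\phi$ whenever the tolerance allows it, and $\mathbb E_{P_s}\phi$ otherwise. Fix the learner's coins, and consider the run in which every answer is $\mathbb E_U\phi$. Its queries and its output $Q$ do not depend on $s$. Add one more query, the indicator of the set $\mathcal E$ of Lemma 5 with $u=\log r$.

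By Markov's inequality, the probability that one of these queries deviates by more than $V^{-\alpha}$ is at most
$$(V^\alpha+1)\,2^{r+2}\,V^{2\alpha-t-1}=O(1/V).$$
Outside this event, the learner does output $Q$, and $P_s(\mathcal E)\le2/r$ for large $V$. Lemma 5 with $\Gamma=r\log L$, together with (11) and (12), gives
$$\ell(Q)-\ell(\theta)\ge(r+1)(\log L-\varepsilon/2).$$

In the realizable case the excess loss is never negative. For large $V$, its average over $s$ and the coins therefore exceeds $K(\log L-\varepsilon)$. Some fixed $s$ then violates the claimed price. ∎

## Appendix E. Proof for the Lower Bound in Theorem 2

Take the rules $S\to X\cdots X$, with $r$ copies of $X$, and $X\to yX$ and $X\to y$ for $y\in\{1,\dots,V\}$. The true grammar has $M=2V$ fragments, each of weight $1/V$:

- For each $y_0$, there is the rule for $S$ followed in every branch by $L-1$ copies of $X\to y_0X$.
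- For each $y$, there is the rule $X\to y$.

A tree is determined by $y_0$ and its bottom words $y_1,\dots,y_r$. Thus $P(T)=V^{-r-1}$, $B=1+rL$ and $K=r+1$. Let the integer $\alpha$ satisfy $M^2\le n\le M^\alpha$ for large $V$. It depends only on the degree of the sample size polynomial. Fix a large $r>\alpha$ and a test tree $T$, and let $V\to\infty$. Probabilities below refer to the training sample.

**Misplaced cuts.** Suppose a fragment $f$ of $T$ displays $j(f)$ of the variables $y_0,\dots,y_r$. It occurs at a given training node with probability at most $V^{-j(f)}$. A single rule has $j(f)\le1$ and $\beta(f)\le1/V$. By (1),
$$\mathbb E\,G_1(f)\le(B+1)V^{-j(f)}.$$
The tree $T$ has boundedly many fragments. With probability $1-o(1)$, all of them satisfy $G_1(f)\le V^{-j(f)}\log V$. The segmentations that display $y_0$ in two or more fragments then have total weight at most
$$2^B(\log V)^BV^{-r-2}=o(P(T)).$$

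**The remaining segmentations.** These cut only the root and some bottom nodes. Let $J$ be the set of uncut bottom nodes, and let $f_J$ be the top fragment. Its expected count is $nV^{-1-|J|}$. With probability $1-o(1)$, every $f_J$ with $|J|\ge\alpha$ is unseen and has weight zero.

Since $q^{L-1}(1-q)\le1/L$ for every $q$,
$$\mathbb E\,G_1(f_J)\le V^{-1-|J|}L^{-(r-|J|)}.$$
The count of $X\to y_i$ is binomial with mean $nr/V\to\infty$, and $n_X=nrL$. So with probability $1-o(1)$, each of these $r$ rules has weight $(1+o(1))/(VL)$.

There are at most $r^\alpha$ sets with $|J|<\alpha$. By Markov's inequality, with probability at least $1-1/r$,
$$\sum_{|J|<\alpha}G_1(f_J)\,(VL)^{-(r-|J|)}\le r^{\alpha+1}L^{-2(r-\alpha)}P(T).$$

**The loss.** Combining these events, for large $V$ we have, with probability at least $1-2/r$,
$$\log\frac{P(T)}{P_{G_1}(T)}\ge2(r-\alpha)\log L-\log(2r^{\alpha+1}).$$
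Averaged over $T\sim P$, the negative part of the left side is at most $\sum_TP_{G_1}(T)\le1$. The expected excess loss is therefore at least
$$(1-2/r)\big[2(r-\alpha)\log L-\log(2r^{\alpha+1})\big]-1.$$
For large $r$, this exceeds $(r+1)(2\log L-\varepsilon)$. ∎
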